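# Attaining the Surrogate Gain: Minimax Learning of Individualized Treatment Rules without Primary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate gain and surrogate regret describe how the surrogate-optimal individualized treatment rule (ITR) performs on the primary outcome. That rule is unknown and must be learned. Errors in learning it have a second-order effect on the surrogate, but in general a first-order effect on the primary outcome. We determine the minimax rate of this additional expected loss, up to logarithmic factors at most, when only surrogate data are available and nothing is assumed about the relation between the two treatment effects. The result covers regular decision boundaries in every dimension $d$, surrogate effects of any smoothness $s>1$, and primary effects of any smoothness $0<t\le s$, with or without a budget. When $t=s>2$ and $d\ge3$, the exact rate from $m$ surrogate observations is $m^{-2s/(2s+d)}$. This is the square of the plug-in guarantee, and it is also the rate for a perfect surrogate. One rule attains it for all smooth primary outcomes, and $m$ further observations of the primary outcome would not improve it.

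## 1. Introduction

Treatment decisions are often trained on a quickly measured endpoint and judged on a slow or costly one. An advertiser learns from visits and cares about purchases. A trial records a biomarker and aims at survival. Xu, Mao, Mei and Liu (2025) proposed to judge such a surrogate by the primary-outcome value of the rule that is optimal for it. Their surrogate regret, gain and efficiency compare this value with three benchmarks.

All three measures refer to an oracle rule, whereas a decision maker deploys a learned one. On the surrogate, the difference is small, because the misallocated units are close to indifference. These units need not be close to indifference on the primary outcome, so there the difference is of first order. Xu et al. single out this term as specific to surrogate evaluation. For a regular decision boundary, their bound on it is the uniform error in estimating the surrogate effect. With $m$ observations, smoothness $s$ and dimension $d$, that error is $m^{-s/(2s+d)}$ up to a logarithm.

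This paper determines how closely a learned rule can approach the surrogate gain. One might expect that removing the first-order loss requires either primary outcomes or an assumption that the surrogate is valid. We show that smoothness of the primary effect is enough. If that effect has smoothness $t\le s$, the number of surrogate observations needed for an expected loss of $\epsilon$ is $\epsilon^{-\gamma}$, up to logarithmic factors at most, where
$$
\gamma=\max\Big\{\theta+\frac{d}{s+t},\ \ \theta+\frac1s,\ \ \frac{2s+d}{s^2}\Big\},\qquad \theta=\frac{2}{1+\min(t,1)}.
$$
For $t=s\ge2$ and $d\ge2$, this is the square root of the sample size required by the plug-in bound.

The reason is that a smooth primary outcome penalizes systematic displacement of the decision boundary much more than random displacement. We construct a boundary estimator that is nearly unbiased at coarse scales and has controlled variance at fine scales. The resulting rule meets the budget exactly. Our lower bounds show that every rule faces the same trade-off.

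Section 2 gives the model and reviews earlier work. Section 3 illustrates the problem, Section 4 states the minimax results, and Section 5 constructs the rule. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2. Setup

### 2.1 Basic Notation and Assumptions

Let $X$ be the covariates, $A\in\{0,1\}$ the treatment, $Y=Y(A)$ the primary outcome and $S=S(A)$ the surrogate. The conditional average treatment effects (CATEs) are
$$\tau_Y(x)=E[Y(1)-Y(0)\mid X=x],\qquad \tau_S(x)=E[S(1)-S(0)\mid X=x].$$
We use the two-sample design of Xu et al. (2025). The outcome dataset $\mathcal D_1$ has $n\ge0$ independent copies of $(A,X,Y)$. The surrogate dataset $\mathcal D_2$, independent of $\mathcal D_1$, has $m$ independent copies of $(A,X,S)$. Our main case is $n=0$.

To avoid edge effects, $X$ takes values in $[0,1]^d$ with opposite faces identified. The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. Fix $s>1$, $0<t\le s$, a budget $\lambda\in(0,1]$, and a sufficiently large constant $L$.

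**Assumption 1 (Design).** Treatment is unconfounded given $X$, and $|Y|,|S|\le1$. The propensity score $e$ and the covariate density $p$ are known. They satisfy $1/L\le e\le1-1/L$, $p\ge1/L$ and $\|p\|_{C^t}\le L$.

**Assumption 2 (Smoothness).** $\|\tau_S\|_{C^s}\le L$ and $\|\tau_Y\|_{C^t}\le L$.

**Assumption 3 (Regular boundary).** If $\lambda=1$, put $\kappa=0$. If $\lambda<1$, let $\kappa$ be the $(1-\lambda)$-quantile of $\tau_S(X)$, and assume that the budget binds, meaning $\kappa\ge0$. In both cases, $|\nabla\tau_S|\ge1/L$ on $\{|\tau_S-\kappa|\le1/L\}$.

Let $\mathcal P$ be the set of laws satisfying these assumptions. None of them relates $\tau_Y$ to $\tau_S$.

An ITR is a function $\pi$ with values in $[0,1]$, giving the probability of treatment. It is feasible if $\int\pi p\le\lambda$. The surrogate-optimal ITR and the $\lambda$-surrogate gain are
$$\pi_{S,\lambda}=\mathbf 1\{\tau_S>\kappa\},\qquad G(\lambda)=\int\tau_Y\,\pi_{S,\lambda}\,p .$$
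Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(s,t,d,\lambda,L)$. All statements are for sufficiently large $m$.

### 2.2 Related Literature

Statistical treatment rules are commonly evaluated by their welfare averaged over training samples (Manski, 2004; Kitagawa and Tetenov, 2018), and we use this criterion. When a rule is trained and evaluated on the same outcome, a linear margin condition gives the fast rate $m^{-2s/(2s+d)}$ (Audibert and Tsybakov, 2007).

Guarantees that pass from one outcome to another usually link the two. Yang et al. (2024) use sign preservation. Cai and Wei (2021) and Reeve et al. (2021) restrict the relation between source and target regression functions. Huang, Jiang and Yan (2026) obtain minimax rates when the primary effect is a bounded positive multiple of the surrogate effect minus a low-dimensional threshold. In these problems, the target effect vanishes on the boundary to be learned. In ours it can be arbitrary there.

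A second literature estimates the value of an optimal rule on another outcome, or more generally an integral determined by a level set (Qiao, 2021; Li et al., 2024; Chen and Gao, 2025; Chen, Chen and Gao, 2025). Chen and Gao show that such a value cannot in general be estimated faster than $m^{-s/(2s+1)}$. Our task is to produce a feasible rule, without knowing the outcome on which it will be evaluated. Its expected loss can be much smaller than that estimation error.

Several ideas in our proofs come from earlier work. Estimators that perform well in many functionals at once were studied by Goldstein and Messer (1992) and Bickel and Ritov (2003). Our second-order correction uses truncated products across resolutions, as in Kerkyacharian and Picard (1996) and Robins et al. (2008), with independent folds as in Newey and Robins (2018). Assigning a different accuracy to each resolution is the principle of multilevel methods (Heinrich, 2001). Our lower bounds use bias–variance inequalities in the spirit of Low (1995) and Derumigny and Schmidt-Hieber (2023), and moment matching as in Lepski et al. (1999).

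## 3. A "Surrogate Paradox" for Learned ITRs

Two elementary examples on the unit square show what determines the loss.

**Example 1 (Systematic error).** Let $X$ be uniform on $[0,1]^2$, $\lambda=1/2$, $\tau_S(x)=x_2$ and $\tau_Y(x)=x_1+x_2$. The two effects have the same sign and are positively correlated. Suppose we rank units by
$$\hat\tau_S(x)=x_2-\delta(x_1-1/2),\qquad |\delta|<1.$$
The resulting rule treats when $x_2>1/2+\delta(x_1-1/2)$. Relative to $\pi_{S,\lambda}$, it loses
$$\frac{\delta^2}{24}\ \text{ on the surrogate},\qquad \frac{\delta}{12}+\frac{\delta^2}{24}\ \text{ on the primary outcome}.$$
A rule within $\epsilon$ of the surrogate optimum can therefore miss the surrogate gain by order $\sqrt\epsilon$.

**Example 2 (Random error).** In Example 1, let $\delta$ be random with mean zero. The expected loss on both outcomes is then $E\delta^2/24$.

The examples suggest accepting more variance in exchange for less bias. For a single bandwidth $\eta$, balancing a bias of order $\eta^s$ against a variance of order $(m\eta^d)^{-1}$ suggests the rate $m^{-s/(s+d)}$. For $d\ge2$ and sufficiently smooth effects, the minimax rate is faster.

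## 4. Surrogate Shortfall and Its Minimax Rate

**Definition 1 (Surrogate Shortfall).** For a learned ITR $\hat\pi$, let
$$\Delta(\hat\pi)=G(\lambda)-\int\tau_Y\,\hat\pi\,p .$$
The surrogate shortfall is $E\Delta(\hat\pi)$, with the expectation taken over the training data. The minimax shortfall is
$$\mathcal M(m,n)=\inf_{\hat\pi}\sup_{P\in\mathcal P}E\Delta(\hat\pi),$$
where the infimum is over procedures that always return a feasible ITR.

The expected regret of $\hat\pi$ against the outcome-optimal ITR is the $\lambda$-surrogate regret plus the shortfall. Its expected gain and efficiency are the oracle quantities minus the shortfall. One number thus converts all three measures of Xu et al. into statements about a deployed rule.

### 4.1 Learning from the Surrogate Dataset Alone

Put $r=1+\min(t,1)$ and $\theta=2/r$. Define
$$\gamma_1=\theta+\frac d{s+t},\qquad \gamma_2=\theta+\frac1s,\qquad \gamma_3=\frac{2s+d}{s^2},$$
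and let $\gamma=\max(\gamma_1,\gamma_2,\gamma_3)$ and $\rho=m^{-1/\gamma}$.

**Theorem 1.** For all $d\ge1$, $s>1$, $0<t\le s$ and $\lambda\in(0,1]$,
$$c\,\rho\,(\log m)^{-s}\le\mathcal M(m,0)\le C\rho\,(\log m)^C .$$
Moreover, $\mathcal M(m,0)\asymp\rho$ whenever
$$\gamma_1\ne\gamma_2\quad\text{and}\quad\gamma_3<\gamma. \tag{1}$$
The ITR of Section 5 attains these upper bounds, even for $|E\Delta(\hat\pi)|$.

The exponent $\gamma_1$ comes from small features of the boundary that are aligned with variation in $\tau_Y$. The exponent $\gamma_2$ comes from displacements of a large part of the boundary, and it exceeds $\gamma_1$ only when $d=1$. The exponent $\gamma_3$ comes from oscillations of $\tau_S$ that are finer than the precision with which the boundary can be located. It can exceed the others only when $s<2$.

For $s\ge2$, condition (1) fails only if $t=s$ and either $s=2$ or $d=2$. As $t\to0$, the rate approaches the plug-in rate $m^{-s/(2s+d)}$. At the other end of the range, it is the square of that rate.

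**Corollary 1.** Let $t=s>2$ and $d\ge3$. The ITR of Section 5 uses no primary outcomes and satisfies
$$\sup_{P\in\mathcal P}|E\Delta(\hat\pi)|\lesssim m^{-2s/(2s+d)},\qquad \sup_{P\in\mathcal P}E|\Delta(\hat\pi)|\lesssim m^{-s/(2s+d)}.$$
If $d>2s+2$, the second bound improves to $m^{-2s/(2s+d)}$.

Thus the improvement in expectation does not come with fluctuations larger than the plug-in guarantee. In higher dimensions, it holds for the realized loss as well.

Undersmoothing cannot produce this improvement. Call a procedure *$w$-local* if $\hat\pi(x)$ depends only on the observations with $|X_i-x|\le w$.

**Proposition 1.** Let $\lambda=1$, $n=0$, $w\le1$ and $mw^{d-1}\ge1$. Every $w$-local procedure has worst-case shortfall at least $c(mw^{d-1})^{-1/\gamma_2}$.

In the setting of Corollary 1, a radius of at most $Cm^{-1/(2s+d)}$ therefore forces a shortfall of at least
$$c\,m^{-\frac{2s}{2s+d}\cdot\frac{2s+1}{2s+2}}.$$
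This covers compactly supported kernel and local polynomial plug-in rules at the usual bandwidth or any smaller one.

### 4.2 The Value of the Outcome Dataset

**Theorem 2.** For all $n\ge0$,
$$\mathcal M(m,n)\gtrsim(m+n)^{-2s/(2s+d)},$$
and this holds even if $\tau_Y$ is known to be an increasing affine function of $\tau_S$. For $n\ge1$,
$$\mathcal M(m,n)\lesssim m^{-s/(2s+d)}\,n^{-t/(2t+d)}.$$

For $t=s$ and $n\asymp m$, the two bounds agree. Comparing with Theorem 1, an outcome dataset as large as the surrogate dataset then improves the exponent if and only if $d=1$ or $s<2$. In the setting of Corollary 1, the rule that ignores $\mathcal D_1$ is minimax optimal for every $n\lesssim m$.

## 5. Estimation of the Treatment Rule

Write $f=\tau_S$ and $H=m^{-1/(2s+d)}$. Split $\mathcal D_2$ into three folds of size $\lfloor m/3\rfloor$. Let $K$ be a smooth kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $\hat f^{(k)}_\eta(x)$ be the average over fold $k$ of
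$$\frac{S_i}{p(X_i)}\Big\{\frac{A_i}{e(X_i)}-\frac{1-A_i}{1-e(X_i)}\Big\}\,\eta^{-d}K\Big(\frac{x-X_i}{\eta}\Big).$$
If any step below is undefined, the procedure returns the constant rule $\lambda$.

### 5.1 The Plug-in Boundary

Put $\hat f=\hat f^{(1)}_H$. Let $\kappa_0=0$ if $\lambda=1$, and otherwise let $\kappa_0$ be the $(1-\lambda)$-quantile of $\hat f(X)$ under $p$. The plug-in rule is $\mathbf 1\{\hat f>\kappa_0\}$.

We represent its boundary locally as a graph. Let $\varrho\ll\varrho_0$ be small constants, fixed in Lemma S2, with $1/\varrho$ an integer. Take a smooth nonnegative partition of unity $(\chi_\nu)$ indexed by the grid points $x_\nu$ of spacing $\varrho$. Each $\chi_\nu$ is supported in the open cube of half-side $\varrho$ around $x_\nu$.

Call $\nu$ *active* if $\{\hat f=\kappa_0\}$ meets the cube of half-side $2\varrho$ around $x_\nu$. For active $\nu$, use coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ centered at $x_\nu$, where $z$ is the signed coordinate in which $\hat f$ increases fastest at $x_\nu$. For $y\in[-\varrho,\varrho]^{d-1}$, let $b_0(y)\in[-\varrho_0,\varrho_0]$ solve $\hat f(y,b_0(y))=\kappa_0$.

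Let $\mathcal Y$ be the disjoint union of these $y$-cubes. For $d=1$, it is a finite set with counting measure. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal Y)$. Any bounded measurable $u:\mathcal Y\to\mathbb R$ defines an ITR
$$\pi[u]=\sum_{\nu\text{ active}}\chi_\nu\,\mathbf 1\{z>u(y)\}+\sum_{\nu\text{ inactive}}\chi_\nu\,\mathbf 1\{\hat f>\kappa_0\}.$$
For a function $g$ of the covariates, put $g^u(y)=(\chi_\nu g)(y,u(y))$. Here $\chi_\nu g$ is read in local coordinates and extended by zero.

### 5.2 Boundary Estimators with Prescribed Bias

Let $a(y)=1/\partial_z\hat f(y,b_0(y))$. Let $T$ be the identity if $\lambda=1$, and otherwise
$$Tv=v-a\,\frac{\langle p^{b_0},v\rangle}{\langle p^{b_0},a\rangle}.$$
The operator $T$ accounts for the change of threshold imposed by the budget. Define two functions on $\mathcal Y$:
$$\hat U(\eta)=T\big[a\{\kappa_0-\hat f^{(2)}_\eta(\cdot,b_0)\}\big],\qquad \hat Z(\eta)=1-a\,\partial_z\hat f^{(3)}_\eta(\cdot,b_0).$$
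The first estimates a Newton step from $b_0$ toward the true boundary. The second estimates the relative error in the slope used for that step.

Let $\eta_i=2^{-i}H$. Put $U_0=\hat U(\eta_0)$ and $U_i=\hat U(\eta_i)-\hat U(\eta_{i-1})$ for $i\ge1$, and define $Z_j$ in the same way. For a target bias $\beta$, set
$$\hat b^\beta=b_0+\hat U(\beta^{1/s})+T\sum_{(i,j)\in I(\beta)}U_iZ_j,$$
where
$$I(\beta)=\big\{(i,j):\ i,j\ge0,\ \ \eta_i^{s}\eta_j^{s-1}\ge\beta/\log^2m\big\}.$$

### 5.3 Combining Scales and Meeting the Budget

For small $\beta$, the function $\hat b^\beta$ is too noisy to use as a boundary, so we retain only its coarse components.

Divide each cube of $\mathcal Y$ into $2^{\ell(d-1)}$ equal subcubes. Let $\Pi_\ell$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil s\rceil$ on each subcube. Put $Q_0=\Pi_0$ and $Q_\ell=\Pi_\ell-\Pi_{\ell-1}$.

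Let $h=\rho^{1/(s+t)}$. Choose $J$ with $2^{-J}\asymp h$ if $d\ge2$. If $d=1$, then $\Pi_0$ is the identity and we take $J=0$. Define
$$\tilde b=\sum_{\ell=0}^JQ_\ell\,\hat b^{\beta_\ell},\qquad \beta_\ell=\rho\,2^{\ell t}\,2^{-\iota(J-\ell)}.$$
Here $\iota$ is a sufficiently small positive constant if (1) holds, and $\iota=0$ otherwise.

The final rule is
$$\hat\pi=\pi[\tilde b+\delta].$$
If $\lambda=1$, we take $\delta=0$. Otherwise, $\delta$ is the constant of smallest absolute value for which $\int\pi[\tilde b+\delta]\,p=\lambda$.

Write $E'$ and $\mathrm{Var}'$ for expectation and variance given the first fold.

**Theorem 3.** There is an event $\mathcal E$, determined by the first fold and of probability at least $1-m^{-2}$, on which $\pi_{S,\lambda}=\pi[b]$ for a function $b$ with $\|b\|_{C^s}\le C$. Under (1),
$$E\Big[\mathbf 1_{\mathcal E}\sup_{\|\psi\|_{C^t}\le1}|\langle\psi,E'\tilde b-b\rangle|\Big]\lesssim\rho,\qquad E\big[\mathbf 1_{\mathcal E}\|\tilde b-b\|^2\big]\lesssim\rho^\theta .$$
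Without (1), both bounds hold with an additional factor $(\log m)^C$.

## 6. Discussions

Whether a surrogate is good and whether its rule can be learned are separate questions. The surrogate regret answers the first, and Theorem 1 answers the second. With equally smooth effects, $s>2$ and $d\ge3$, an imperfect surrogate costs its surrogate regret and causes no loss in the learning rate.

The results have several limitations. The rule uses known smoothness indices, a known propensity score and a known covariate density. We do not treat boundaries that meet an edge of the covariate support, or uncertainty about whether the budget binds. The guarantees are asymptotic, and most concern expected welfare. They do not provide root-$n$ inference for $G(\lambda)$. The exact logarithmic factors outside (1) remain open, as does the full dependence on $n$ outside the cases settled in Section 4.2.

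---

# Supplementary Material

## S1. Auxiliary Lemmas

We first record inequalities between the rates. Considering $t\le1$ and $t\ge1$ separately shows that $s+1\le\theta(s+t)\le2s$. Together with the definition of $\gamma$, this gives
$$\frac1{mh^d}\le\rho^\theta,\qquad \frac1{m\rho^{1/s}}\le\rho^\theta,\qquad H^{s^2}\le\rho,\qquad h^{2s}\le\rho^\theta\le h^{s+1}. \tag{S1}$$
The first and last of these imply $m^{-1}\le(\rho^\theta)^{1+d/(2s)}$. Hence
$$H^{2s}\le H^{sr}\le\rho. \tag{S2}$$
Also $\rho\ge1/m$. Under (1), $H^{s^2}\le\rho\,m^{-c}$.

For a random function $W$ on $\mathcal Y$, define
$$\mathsf v(W)=\sup_{\|\psi\|\le1}\mathrm{Var}'\langle\psi,W\rangle .$$
The square root of $\mathsf v$ is subadditive. If $W$ and $\widetilde W$ are conditionally independent given the first fold, conditioning on $\widetilde W$ and applying the law of total variance gives
$$\mathsf v(W\widetilde W)\le\mathsf v(W)\sup_yE'\widetilde W(y)^2+\mathsf v(\widetilde W)\sup_y\{E'W(y)\}^2. \tag{S3}$$

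**Lemma S1 (Kernel estimators).** Let $\eta\le1/4$, and let $\partial^l$ be a partial derivative of order $l\in\{0,1\}$.

(a) At every point, $\partial^l\hat f^{(k)}_\eta$ has bias $O(\eta^{s-l})$ and variance $O\{(m\eta^{d+2l})^{-1}\}$.

(b) For $k=2,3$, we have $\mathsf v\{\partial^l\hat f^{(k)}_\eta(\cdot,b_0)\}\lesssim(m\eta^{1+2l})^{-1}$.

(c) We have $\sup_xE|\hat f(x)-f(x)|^4\lesssim H^{4s}$. On an event $\mathcal E$ of probability at least $1-m^{-2}$,
$$\|\partial^l(\hat f-f)\|_\infty\lesssim H^{s-l}\sqrt{\log m}\qquad(l=0,1).$$

*Proof.* Put $K_\eta=\eta^{-d}K(\cdot/\eta)$. The estimator has mean $K_\eta*f$, and the weights multiplying the kernel are bounded. Part (a) follows from Taylor's theorem and a second-moment bound.

For (b) with $l=0$, the variance in direction $\psi$ is at most
$$\frac Cm\int\Big\{\int_{\mathcal Y}\psi(y)K_\eta\big((y,b_0(y))-x\big)\,dy\Big\}^2dx .$$
For fixed $x$, the integral of $|K_\eta|$ over $y$ is $O(\eta^{-d}\eta^{d-1})$. Applying Cauchy–Schwarz with this weight and then integrating over $x$ gives $C\|\psi\|^2/(m\eta)$. A derivative contributes a further factor $\eta^{-2}$.

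For (c), note that $mH^d=H^{-2s}$ grows polynomially in $m$. The fourth-moment bound follows by expanding the sum. The uniform bounds follow from Bernstein's inequality on a grid of polynomial size, since the estimator and its gradient have polynomially bounded Lipschitz constants. ∎

**Lemma S2 (Geometry).** We have $P(|f(X)-\kappa|\le v)\lesssim v$ for all $v>0$, and $\{f=\kappa\}$ has bounded surface measure. For suitable $\varrho,\varrho_0$, the following hold on $\mathcal E$.

(a) The function $b_0$ is well defined, $a\asymp1$, and $\pi[b_0]$ is the plug-in rule.

(b) The equation $f(y,b(y))=\kappa$ defines a function with $\|b\|_{C^s}\le C$, $\|b-b_0\|_\infty=o(1)$ and $\pi[b]=\pi_{S,\lambda}$.

(c) If $\lambda<1$, both rules treat exactly a fraction $\lambda$, and $\langle p^b,1\rangle$ and $\langle p^{b_0},1\rangle$ are at least $c$.

In particular, $T$ is bounded on $L^2(\mathcal Y)$ and on $L^\infty(\mathcal Y)$.

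*Proof.* The gradient of $f$ is uniformly Hölder continuous. Hence $\{|f-\kappa|\le1/L\}$ is covered by boundedly many cubes, on each of which some partial derivative is bounded away from zero. This proves the first sentence.

Let $v=\|\hat f-f\|_\infty=o(1)$. Quantiles are 1-Lipschitz in the supremum norm, so $|\kappa_0-\kappa|\le v$. For active $\nu$, we have $|f(x_\nu)-\kappa|\le C\varrho$, with $C$ independent of $\varrho$. For small $\varrho$, Assumption 3 and Lemma S1(c) therefore give $\partial_zf(x_\nu)\ge1/(2L\sqrt d)$.

Choose $\varrho_0<1/4$ so small that $\partial_zf$ and $\partial_z\hat f$ are at least $c$ on the cube of half-side $\varrho_0$ around $x_\nu$. Then choose $\varrho/\varrho_0$ small. Both boundary equations now have a unique solution in $(-\varrho_0,\varrho_0)$, and the solutions differ by $O(v)$. The implicit function theorem bounds $\|b\|_{C^s}$.

Suppose that $x\in\operatorname{supp}\chi_\nu$ and $|f(x)-\kappa|\le2v$. Moving a distance $O(v)$ from $x$ in the directions $\pm\nabla f(x)$ shows that $\hat f-\kappa_0$ has a zero within that distance, so $\nu$ is active. The plug-in and oracle rules therefore agree on the support of every inactive $\chi_\nu$. This proves (a) and (b).

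Both boundaries have measure zero, which gives the first claim in (c). If $\lambda<1$, the true boundary contains a point, and some $\chi_\nu$ is at least $2^{-d}$ there. This $\nu$ is active. Since $b$ is Lipschitz, $p^b\ge c$ on a set of measure at least $c$. Finally, $\|p^b-p^{b_0}\|_\infty=o(1)$. ∎

**Lemma S3 (Linearization).** For bounded measurable $u,v$ on $\mathcal Y$,
$$\Big|\int g\,(\pi[v]-\pi[u])-\langle g^v,u-v\rangle\Big|\lesssim\|g\|_{C^t}\|u-v\|^r .$$

*Proof.* The integral equals $\int_{\mathcal Y}\int_{v(y)}^{u(y)}(\chi_\nu g)(y,z)\,dz\,dy$. The integrand is Hölder continuous with exponent $r-1$, so the remainder is at most $C\|g\|_{C^t}\int|u-v|^r$. The claim follows because $r\le2$ and $\mathcal Y$ has bounded measure. ∎

Define the population versions of $\hat U$ and $\hat Z$ by
$$U=T[a\{\kappa_0-f(\cdot,b_0)\}],\qquad Z=1-a\,\partial_zf(\cdot,b_0).$$
On $\mathcal E$, Lemma S1(c) gives
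$$\|U\|_\infty\lesssim H^s\sqrt{\log m},\qquad \|Z\|_\infty\lesssim H^{s-1}\sqrt{\log m}. \tag{S4}$$

**Lemma S4 (Second-order expansion).** Let $\Lambda=\|b-b_0-U-T(UZ)\|$. Then
$$\{E\,\mathbf 1_{\mathcal E}\Lambda^2\}^{1/2}\lesssim\rho\log m .$$
The logarithm can be removed under (1).

*Proof.* Work on $\mathcal E$. Put $D=b-b_0$ and $\varepsilon(y)=(\hat f-f)(y,b(y))$. The mean value theorem for $\hat f$ gives
$$D=\bar a\,(\varepsilon+\kappa-\kappa_0)$$
for a function $\bar a\asymp1$.

If $\lambda<1$, equality of the two budgets gives $\langle\bar p,D\rangle=0$, where $\bar p(y)$ is the average of $\chi_\nu p$ between $b_0(y)$ and $b(y)$. The function $\bar p$ is nonnegative and bounded, with integral at least $c$. Hence $|\kappa-\kappa_0|\lesssim\|\varepsilon\|$. This also holds if $\lambda=1$, when both thresholds are zero. Therefore
$$\|D\|_{L^4}^4\lesssim\int_{\{f=\kappa\}}|\hat f-f|^4,$$
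where the integral uses surface measure on a nonrandom set. Lemmas S1(c) and S2 now give
$$E\,\mathbf 1_{\mathcal E}\|D\|_{L^4}^4\lesssim H^{4s}. \tag{S5}$$

Let $\bar s=\min(s,2)$. Expanding $f(y,b)=\kappa$ around $b_0$ and multiplying by $a$ yields
$$D=a\{\kappa_0-f(\cdot,b_0)\}+ZD+a(\kappa-\kappa_0)+O(|D|^{\bar s}).$$
The operator $T$ annihilates $a(\kappa-\kappa_0)$. Also $\|TD-D\|\lesssim\|D\|^r$. This is trivial for $\lambda=1$, and for $\lambda<1$ it follows from Lemma S3 with $g=p$. Applying $T$ thus gives
$$\|D-U-T(ZD)\|\lesssim\|D\|_{L^4}^{\bar s}+\|D\|^r .$$
Substituting this relation once into $T(ZD)$, we obtain
$$\Lambda\lesssim\|D\|_{L^4}^{\bar s}+\|D\|^r+\|Z\|_\infty^2\|D\| .$$
By (S4) and (S5), the root mean square of $\mathbf 1_{\mathcal E}\Lambda$ is at most a constant times
$$H^{s\bar s}+H^{sr}+H^{3s-2}\log m .$$
For $s\le2$ we have $3s-2\ge s^2$, and for $s>2$ we have $3s-2>2s$. Both claims follow from (S1), (S2) and the strict inequality available under (1). ∎

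**Lemma S5 (Bias and variance).** Put
$$\mu=\frac{d+3}{2s-1},\qquad\mu'=\frac{2s+1}{s(s-1)}.$$
On $\mathcal E$, for $m^{-2}\le\beta\le4^{-s}$, we have $\|E'\hat b^\beta-b\|\lesssim\beta+\Lambda$ and
$$\mathsf v(\hat b^\beta)\lesssim\frac1{m\beta^{1/s}}\Big\{1+(\log m)^C\Big(\frac{H^{s^2}}\beta\Big)^{\mu'}\Big\}+\frac{(\log m)^C}{m^2\beta^\mu}.$$

*Proof.* Since $\eta_i\le H$, we have $\eta_i^{2s}\le(m\eta_i^d)^{-1}$. Lemma S1, (S4) and the form of $T$ give, uniformly in $y$,
$$(E'U_i)^2\lesssim\eta_i^{2s}\log m,\qquad E'U_i^2\lesssim\frac{\log m}{m\eta_i^d},\qquad\mathsf v(U_i)\lesssim\frac1{m\eta_i},$$
$$(E'Z_j)^2\lesssim\eta_j^{2s-2}\log m,\qquad E'Z_j^2\lesssim\frac{\log m}{m\eta_j^{d+2}},\qquad\mathsf v(Z_j)\lesssim\frac1{m\eta_j^3}.$$

*Bias.* The means telescope, and the second and third folds are independent. Hence $\sum_{i,j}E'(U_iZ_j)=UZ$. For fixed $i$, the sum of $\eta_i^s\eta_j^{s-1}$ over omitted $j$ is at most $C\min(\beta/\log^2m,\,2^{-si})$. Summing over $i$ gives $O(\beta/\log m)$, so the omitted products have total mean $O(\beta)$. The bias of $\hat U(\beta^{1/s})$ for $U$ is also $O(\beta)$. This proves the first claim.

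*Variance.* The term $\hat U(\beta^{1/s})$ contributes $O\{1/(m\beta^{1/s})\}$. Apply (S3) with $W=Z_j$ if $i\le j$, and with $W=U_i$ if $i>j$. In each case, the bound on the second term of (S3) is no larger than the bound on the first. Thus
$$\mathsf v(U_iZ_j)\lesssim\frac{\log m}{m^2H^{d+3}}\,2^{k(i,j)},\qquad k(i,j)=\begin{cases}di+3j,&i\le j,\\ i+(d+2)j,&i\ge j.\end{cases}$$
The function $k$ is linear on each of the two cones. Checking the rays $i=0$, $i=j$ and $j=0$ shows that
$$k(i,j)\le\bar\mu\,\{si+(s-1)j\},\qquad\bar\mu=\max\Big\{\frac3{s-1},\mu\Big\}.$$
The set $I(\beta)$ has $O(\log^2m)$ elements, each satisfying $2^{si+(s-1)j}\le H^{2s-1}\beta^{-1}\log^2m$. The sum over $I(\beta)$ therefore contributes at most
$$(\log m)^C\,m^{-2}H^{-d-3}\,(H^{2s-1}/\beta)^{\bar\mu}.$$
Recall that $m^{-1}=H^{2s+d}$. Apart from the logarithm, this expression equals $m^{-2}\beta^{-\mu}$ if $\bar\mu=\mu$. It equals $(m\beta^{1/s})^{-1}(H^{s^2}/\beta)^{\mu'}$ if $\bar\mu=3/(s-1)$. ∎

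## S2. Proofs of Results in Section 5

### Proof of Theorem 3

Lemma S2 gives the representation of $\pi_{S,\lambda}$. The $Q_\ell$ are mutually orthogonal projections of rank $O(2^{\ell(d-1)})$. By Taylor approximation, $\|Q_\ell\psi\|\lesssim2^{-\ell t}$ when $\|\psi\|_{C^t}\le1$. Similarly,
$$\|\psi-\Pi_J\psi\|\lesssim h^t,\qquad\|b-\Pi_Jb\|\lesssim h^s,$$
and both differences vanish if $d=1$.

*Bias.* On $\mathcal E$, Lemma S5 gives
$$|\langle\psi,E'\tilde b-b\rangle|\lesssim h^{s+t}+\sum_{\ell=0}^J2^{-\ell t}(\beta_\ell+\Lambda)\lesssim\Lambda+\rho\sum_{\ell=0}^J2^{-\iota(J-\ell)} .$$
Together with Lemma S4, this proves the first bound.

*Mean squared error.* By orthogonality,
$$E'\|\tilde b-b\|^2\lesssim h^{2s}+\sum_{\ell=0}^J(\beta_\ell^2+\Lambda^2)+\sum_{\ell=0}^J2^{\ell(d-1)}\mathsf v(\hat b^{\beta_\ell}).$$
We have $\sum_\ell\beta_\ell^2\lesssim h^{2s}\le\rho^\theta$. Since $\theta<2$, Lemma S4 also gives $(J+1)E\,\mathbf 1_{\mathcal E}\Lambda^2\lesssim\rho^\theta$. By Lemma S5, it remains to control the two geometric sequences
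$$V_\ell=\frac{2^{\ell(d-1)}}{m\beta_\ell^{1/s}},\qquad V'_\ell=\frac{2^{\ell(d-1)}}{m^2\beta_\ell^\mu}.$$

First take $\iota=0$. If $d=1$, then $V_0\le\rho^\theta$ by (S1). If $d\ge2$, the sequence $V_\ell$ is nondecreasing and $V_J\asymp(mh^d)^{-1}\le\rho^\theta$. In both cases, $H^{s^2}/\beta_\ell\le1$.

We next show that
$$\max_\ell V'_\ell\lesssim\rho^\theta m^{-c}. \tag{S6}$$
For $d=1$,
$$\gamma_2+\gamma_3-\theta-\mu=\frac{(2s+1)(s-1)}{s^2(2s-1)}>0 .$$
For $d\ge2$, using $t\le s$,
$$\gamma_1+\gamma_3-\theta-\mu\ge\frac{d(3s-2)+2s^2-4s}{2s^2(2s-1)}\ge\frac{(s+2)(s-1)}{s^2(2s-1)}>0 .$$
Thus $2\gamma>\theta+\mu$, and $V_0'=\rho^{2\gamma-\mu}\le\rho^\theta m^{-c}$. For $d\ge2$, we also have $\beta_J\asymp h^s$ and $s\mu\le d+3$. By (S1),
$$V_J'\lesssim m^{-2}h^{-2d-2}\le\rho^{2\theta}h^{-2}\le\rho^\theta h^{s-1}.$$
A geometric sequence is largest at an endpoint, so (S6) follows. This proves the theorem with logarithmic factors.

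Now suppose (1) holds. Taking $\iota>0$ leaves $\beta_J$ unchanged and decreases the other $\beta_\ell$ by a factor of at most $Ch^{-\iota}$. For small $\iota$, (S6) persists and $H^{s^2}/\beta_\ell\lesssim m^{-c}$. These powers of $m$ absorb the logarithms in Lemma S5.

If $d\ge2$, condition (1) also implies $t<s(d-1)$. For small $\iota$, the ratio $V_{\ell+1}/V_\ell=2^{d-1-(t+\iota)/s}$ then exceeds one, so $\sum_\ell V_\ell\lesssim V_J\lesssim\rho^\theta$. If $d=1$, there is only one term. ∎

## S3. Proofs of Results in Section 4

### S3.1 Upper Bound in Theorem 1

The complement of $\mathcal E$ contributes $O(m^{-2})$ to the shortfall, so work on $\mathcal E$. Put $u=\tilde b-b$ and $g=\tau_Yp$. We claim that
$$\Delta(\hat\pi)=\langle\psi,u\rangle+O(\|u\|^r) \tag{S7}$$
for a function $\psi$ that does not depend on the last two folds and satisfies $\|\psi\|_{C^t}\le C$.

Since $b\in C^s$ with $s>1$ and $s\ge t$, both $g^b$ and $p^b$ have bounded $C^t$ norm. If $\lambda=1$, Lemma S3 gives (S7) with $\psi=g^b$.

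Let $\lambda<1$. The treated fraction under $\pi[\tilde b+v]$ is continuous and nonincreasing in the constant $v$. It is at most $\lambda$ when $\tilde b+v\ge b$, and at least $\lambda$ when $\tilde b+v\le b$. Hence $\delta$ exists. By Lemma S3,
$$\lambda-\int\pi[\tilde b+v]\,p=\langle p^b,u\rangle+v\langle p^b,1\rangle+O(\|u\|^r+|v|^r).$$
For suitable constants $C_1,c_1$, the right side changes sign between $v=\pm C_1\|u\|$ whenever $0<\|u\|\le c_1$. So if $\|u\|\le c_1$, then $|\delta|\le C_1\|u\|$ and
$$\delta=-\frac{\langle p^b,u\rangle}{\langle p^b,1\rangle}+O(\|u\|^r).$$
Applying Lemma S3 to $g$ gives (S7) with
$$\psi=g^b-\frac{\langle g^b,1\rangle}{\langle p^b,1\rangle}\,p^b .$$
If $\|u\|>c_1$, then (S7) holds trivially, because $\Delta(\hat\pi)$ is bounded and $|\langle\psi,u\rangle|\lesssim\|u\|\lesssim\|u\|^r$.

Take expectations in (S7). Theorem 3 bounds the linear term. By Jensen's inequality, it also bounds the remainder by $C(\rho^\theta)^{r/2}=C\rho$. Without (1), both bounds acquire logarithmic factors. ∎

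### S3.2 Lower Bound in Theorem 1

**Step 1: Reduction to boundary estimation.** Take $p\equiv1$ and $e\equiv1/2$, and write $x=(y,z)$ with $z=x_d$. Inner products now refer to $y\in[0,1]^{d-1}$.

For $|f|\le1$, let $S(a)\in\{-1,1\}$ have conditional mean $(2a-1)f(X)/2$. Generate $Y(a)$ from $\tau_Y$ in the same way. The response $\tilde S=(2A-1)S$ has conditional mean $f(X)/2$, and $A$ is independent of $(X,\tilde S)$.

Put $(z_1,\kappa)=(\lambda,1/4)$ if $\lambda<1$, and $(z_1,\kappa)=(1/2,0)$ otherwise. Choose a small $z_0>0$ and a smooth periodic $F$ with $|F|\le1/2$ that is positive on $(0,z_1)$ and negative on $(z_1,1)$, with
$$F(z)=z,\qquad F(z_1+z)=-z\qquad(|z|\le z_0).$$
For $q$ supported in $|z|\le z_0/2$ and with sufficiently small $C^s$ norm, set
$$f_q(y,z)=\kappa+F(z)-q(y,z)+q(y,z-z_1).$$
Let $b(y)$ solve $z=q(y,z)$. Then
$$\{f_q>\kappa\}=\{b(y)<z<z_1+b(y)\}.$$
This set has probability $z_1$, so $\kappa$ is the threshold in Assumption 3 for every such $q$. All these surrogate effects are admissible when $L$ is large.

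Let $\omega$ be a smooth cutoff with values in $[0,1]$, equal to one on $|z|\le z_0/2$ and supported in $|z|\le z_0$. For any procedure $\hat\pi$, define
$$\hat b(y)=\int\omega(z)\{\mathbf 1(z>0)-\hat\pi(y,z)\}\,dz .$$
Then $|\hat b|\le1$ and $\hat b-b=\int\omega\,(\pi_{S,\lambda}-\hat\pi)\,dz$.

Suppose the worst-case shortfall of $\hat\pi$ is $\rho_*$. Since $n=0$, the law of $\hat\pi$ does not depend on $\tau_Y$. Taking $\tau_Y$ proportional to $\pm\psi(y)\omega(z)$ gives
$$|E\langle\psi,\hat b-b\rangle|\lesssim\rho_*\|\psi\|_{C^t}. \tag{S8}$$

Next take $\tau_Y=c\operatorname{sign}(f_q-\kappa)|f_q-\kappa|^{r-1}$, which has bounded $C^t$ norm. The integrand defining $\Delta$ is then nonnegative, and $|f_q-\kappa|\ge|z-b(y)|/2$ for $|z|\le z_0$. For any function $0\le v\le1$,
$$\int|z-b|^{r-1}v(z)\,dz\gtrsim\Big(\int v\Big)^r,$$
because at fixed mass the left side is minimized by an interval centered at $b$. Taking $v=\omega|\pi_{S,\lambda}-\hat\pi|$ yields
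$$E\int|\hat b-b|^r\,dy\lesssim\rho_* . \tag{S9}$$

**Step 2: The exponents $\gamma_1$ and $\gamma_2$.** Divide the $y$-space into $N=w^{-(d-1)}$ cubes of side $w$. Let $\varphi_j$ be rescaled copies of a fixed smooth bump, one inside each cube. If $d=1$, take $w=N=1$ and $\varphi_1=1$.

Let $\eta\le\min(w,1/2)$ satisfy $mw^{d-1}\eta\gtrsim1$, and put $\epsilon=c\eta^s$. For $\xi\in[-1,1]^N$, define
$$q_\xi(y,z)=\epsilon\sum_j\xi_j\varphi_j(y)\,\omega(z/\eta).$$
For small $c$, these perturbations are admissible and $b_\xi=\epsilon\sum_j\xi_j\varphi_j$.

Let $B_j(\xi)=E_\xi\langle\varphi_j,\hat b-b_\xi\rangle$. By (S8),
$$\Big|\sum_j\xi_jB_j(\xi)\Big|\lesssim\rho_*w^{-t}. \tag{S10}$$
The likelihood is polynomial in $\xi$. If $\Xi_j$ is its score for $\xi_j$, then $E_\xi\Xi_j=0$ and
$$\partial_{\xi_j}B_j=-\epsilon\|\varphi_j\|^2+E_\xi\big[\langle\varphi_j,\hat b-b_\xi\rangle\,\Xi_j\big].$$

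The score is a sum of $m$ independent centered terms. Each is bounded by $C\epsilon$ and vanishes outside an event of probability $Cw^{d-1}\eta$. Rosenthal's inequality, with exponent $r'=r/(r-1)\ge2$, gives
$$(E_\xi|\Xi_j|^{r'})^{1/r'}\lesssim\epsilon\,(mw^{d-1}\eta)^{1/2}.$$
By Minkowski's inequality, disjointness of the supports, Jensen's inequality and (S9),
$$\sum_j\big(E_\xi|\langle\varphi_j,\hat b-b_\xi\rangle|^r\big)^{1/r}\lesssim\int\big(E_\xi|\hat b-b_\xi|^r\big)^{1/r}dy\lesssim\rho_*^{1/r}.$$

Average over $\xi$ uniform on $[-1,1]^N$. Integration by parts and Hölder's inequality give
$$E\sum_j\xi_jB_j=E\sum_j\frac{1-\xi_j^2}2\,\partial_{\xi_j}B_j\le-c\epsilon+C\epsilon\,\rho_*^{1/r}(mw^{d-1}\eta)^{1/2}.$$
Comparing with (S10), we obtain
$$\rho_*\gtrsim\min\big\{w^t\eta^s,\ (mw^{d-1}\eta)^{-1/\theta}\big\}. \tag{S11}$$
Taking $w=1$ and $\eta\asymp m^{-1/(\theta s+1)}$ gives $\rho_*\gtrsim m^{-1/\gamma_2}$. For $d\ge2$, taking $w=\eta\asymp m^{-1/\{\theta(s+t)+d\}}$ gives $\rho_*\gtrsim m^{-1/\gamma_1}$. For $d=1$, we have $\gamma_1<\gamma_2$, so the first bound suffices.

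**Step 3: The exponent $\gamma_3$.** Use cubes of side comparable to $H$. Choose the bumps $0\le\varphi_j\le1$ to equal one on the supports of further rescaled bumps $\tilde\varphi_j\ge0$, with $\sum_j\int\tilde\varphi_j\ge c$. For $d=1$, both functions equal one.

Let $M=\lceil\log m\rceil$ and $\eta=c_2H^s/M$, with $c_2$ small. Let $\Theta$ be the cosine function rescaled to have period two. For $\xi_j\in\{0,\dots,M\}$, put
$$q_\xi(y,z)=\omega(z/H)\sum_j\big\{\eta\xi_j\varphi_j(y)+c_2\eta^s\tilde\varphi_j(y)\Theta(z/\eta)\big\}.$$
The first term has amplitude at most $c_2H^s$ and varies at scale $H$. The second has amplitude $O(c_2\eta^s)$ and varies at scales at least $\eta$. So $q_\xi$ is admissible.

The function $\Theta$ is even and satisfies $\Theta(k+v)=(-1)^k\Theta(v)$ for integers $k$. The boundary is therefore
$$b_\xi=\sum_j\{\eta\xi_j\varphi_j+(-1)^{\xi_j}v_j\},$$
where $v_j(y)$ solves $v=c_2\eta^s\tilde\varphi_j(y)\Theta(v/\eta)$. Since $s>1$, we have $v_j\ge c_2\eta^s\tilde\varphi_j/2$ for large $m$.

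Consider two priors. Under each, the $\xi_j$ are independent $\mathrm{Binomial}(M,1/2)$ variables, conditioned to be even under the first and odd under the second. Their moments of orders below $M$ agree, because
$$\sum_{k=0}^M(-1)^k\binom Mk k^l=0\qquad(l<M).$$
In particular, the prior means of $\int b_\xi$ differ by $2\sum_j\int v_j\gtrsim\eta^s$.

We now bound the distance between the two mixture laws of the data. Condition on the covariates. The parameter $\xi_j$ affects only the $m_j$ observations in a region of probability $O(H^d)$, and these regions are disjoint. Relative to $\xi_j=0$, their likelihood ratio is
$$\prod_{i=1}^{m_j}(1+\xi_j\zeta_i).$$
Under $\xi_j=0$, the $\zeta_i$ are independent and centered, with $E\zeta_i^2\le\eta^2$.

Expand the product and subtract the two prior averages. All terms of degree below $M$ cancel, and the remaining terms are orthogonal. The squared $L^2$ norm of the difference is therefore at most
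$$\sum_{k\ge M}\binom{m_j}k(M\eta)^{2k}.$$
Since $E\binom{m_j}k\le(CmH^d)^k/k!$ and $mH^d(M\eta)^2=c_2^2$, this has expectation at most $2/M!$ for small $c_2$.

Given the covariates, both mixtures are products over $j$. Their total variation distance is thus at most $N(2/M!)^{1/2}$, which decays faster than every power of $m$. Because $|\int\hat b|\le1$, its two mixture means differ by $o(\eta^s)$. By (S8) with $\psi=1$, each is within $C\rho_*$ of the corresponding prior mean of $\int b_\xi$. Hence
$$\rho_*\gtrsim\eta^s\asymp m^{-1/\gamma_3}(\log m)^{-s}.$$

Steps 2 and 3 prove the general lower bound. Under (1), Step 2 alone gives $\rho_*\gtrsim\rho$. ∎

### S3.3 Proof of Corollary 1

Here $\theta=1$, condition (1) holds, and $\rho=H^{2s}$. Theorem 1 gives the first bound. The second follows from (S7) and $E\,\mathbf 1_{\mathcal E}\|u\|^2\lesssim\rho$.

For the last claim, the conditional standard deviation of $\langle\psi,u\rangle$ is at most
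$$C\sum_\ell2^{-\ell t}\,\mathsf v(\hat b^{\beta_\ell})^{1/2}.$$
The variance bound in Lemma S5 decreases in $\beta$. At $\beta=\rho$, it is at most
$$CH^{2s+d-2}+(\log m)^CH^{4s+2d-2s\mu}.$$
If $d>2s+2$ and $s>2$, then $d(s-1)>3s$, which is equivalent to $d>s\mu$. Both powers of $H$ therefore exceed $4s$. For small $\iota$, it follows that $\mathsf v(\hat b^{\beta_\ell})\lesssim\rho^2$ for every $\ell$. Theorem 3 and (S7) then give $E|\Delta(\hat\pi)|\lesssim\rho$. ∎

### S3.4 Proof of Proposition 1

Repeat Step 2 with the single perturbation $q_\xi=\epsilon\xi\,\omega(z/\eta)$, and let $B(\xi)=E_\xi\int(\hat b-b_\xi)\,dy$. By (S8), $|B|\lesssim\rho_*$.

The variable $\hat b(y)$ depends only on observations whose first $d-1$ coordinates lie within distance $w$ of $y$. If $\Xi_y$ is the score of those observations, then
$$B'(\xi)=-\epsilon+\int E_\xi[\{\hat b(y)-b_\xi(y)\}\,\Xi_y]\,dy .$$
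Rosenthal's inequality bounds the $L^{r'}$ norm of $\Xi_y$ by $C\epsilon(mw^{d-1}\eta)^{1/2}$, provided $mw^{d-1}\eta\gtrsim1$. The same integration by parts gives
$$\rho_*\gtrsim\min\{\eta^s,(mw^{d-1}\eta)^{-1/\theta}\}.$$
Take $\eta=\frac12(mw^{d-1})^{-1/(\theta s+1)}$. ∎

### S3.5 Proof of Theorem 2

*Lower bound.* Use the family in Step 2 with $\xi\in\{-1,1\}^N$ and $\eta\asymp(m+n)^{-1/(2s+d)}$, taking $w=\eta$ if $d\ge2$. Let $\tau_Y=c(f_{q_\xi}-\kappa)$. The argument for (S9), now with exponent two, gives
$$\Delta(\hat\pi)\gtrsim\|\hat b-b_\xi\|^2\gtrsim\frac{\epsilon^2}N\sum_j\mathbf 1\{\operatorname{sign}\langle\hat b,\varphi_j\rangle\ne\xi_j\}.$$
Changing one coordinate of $\xi$ changes the joint law of both datasets by at most $C(m+n)\eta^d\epsilon^2$ in Kullback–Leibler divergence. This is at most $1/2$ if the constant in $\epsilon=c\eta^s$ is small. By Pinsker's inequality, each sign is then estimated incorrectly with probability at least $1/4$ under the uniform prior on $\xi$. The worst-case shortfall is therefore at least $c\epsilon^2$.

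*Upper bound.* Let $\delta_S=m^{-s/(2s+d)}$ and $\delta_Y=n^{-t/(2t+d)}$. As in Lemma S1(c), there are kernel estimators $\hat\tau_S$ and $\hat\tau_Y$ whose pointwise errors have $L^4$ norms $O(\delta_S)$ and $O(\delta_Y)$.

Put $\alpha=\delta_S/\delta_Y$. Let $\hat\pi$ maximize $\int(\hat\tau_S+\alpha\hat\tau_Y)\pi p$, subject to $\int\pi p=\lambda$ if $\lambda<1$. Write
$$\varepsilon=(\hat\tau_S-\tau_S)+\alpha(\hat\tau_Y-\tau_Y).$$
Either $\kappa=0$ or the two rules treat the same fraction, so
$$\int\tau_S(\pi_{S,\lambda}-\hat\pi)\,p=\int|\tau_S-\kappa|\,|\pi_{S,\lambda}-\hat\pi|\,p .$$
Optimality of $\hat\pi$ therefore gives
$$\alpha\,\Delta(\hat\pi)\le\int(|\varepsilon|-|\tau_S-\kappa|)\,|\pi_{S,\lambda}-\hat\pi|\,p\le\int(|\varepsilon|-|\tau_S-\kappa|)_+\,p .$$
The fourth-moment bound implies $E(|\varepsilon(x)|-v)_+\lesssim\min(\delta_S,\delta_S^4/v^3)$. Sum over dyadic ranges of $v=|\tau_S-\kappa|$ and use the margin bound in Lemma S2. This yields $\alpha E\Delta(\hat\pi)\lesssim\delta_S^2$, that is, $E\Delta(\hat\pi)\lesssim\delta_S\delta_Y$. ∎
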